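\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Coded Caching with Distinct Demands: A Short Proof\\ of the Exact Tradeoff for $K-1-\frac1K\le M\le K-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumar, Rai and Jacob determined the exact rate memory tradeoff of the $(K,K)$ cache network for $K-1-1/K\le M\le K-1$, when the users request distinct files. We give a short, self-contained proof of their theorem for every $K\ge2$. For achievability, the server sends the single Maddah-Ali--Niesen packet meant for $K-1$ of the users, and the remaining user decodes from that same packet by one identity. Rotating the role of this user equalizes the caches. The lower bound comes from adding $K$ cut set inequalities whose extra terms, by the chain rule, total at most one file.
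\end{abstract}

\section{Introduction}
Coded caching originates in the work of Maddah-Ali and Niesen \cite{mn}. We study their network with $K\ge2$ users and $K$ files, called the $(K,K)$ cache network. Write $[K]=\{1,\dots,K\}$. The files $W_1,\dots,W_K$ are independent and uniform on $\{0,1\}^F$. Before any request is known, user $k$ stores a function $Z_k$ of the files, of at most $MF$ bits. A demand $\mathbf d=(d_1,\dots,d_K)$ is then announced, and the server broadcasts a function $X_{\mathbf d}$ of the files, of at most $RF$ bits. User $k$ must recover $W_{d_k}$ from $Z_k$ and $X_{\mathbf d}$.

As in \cite{krj}, \emph{the users request distinct files}, so the demands to be served are the permutations of $[K]$. A pair $(M,R)$ is achievable if it is attained by such a scheme or is a limit of attained pairs. The least achievable rate at cache size $M$ is denoted by $R^*(M)$.

The tradeoff is known for all cache sizes if the placement is uncoded \cite{wtp,yma}. With coded placement it is known on certain intervals, some of which appear in Table~\ref{tab:known}. Our subject is the third row, the main theorem of Kumar, Rai and Jacob \cite{krj}. They later generalized it in \cite{krjlarge} to $N$ files, with $\lceil (K+1)/2\rceil\le N\le K$ and every file requested. Shao et al.\ \cite{shao} also developed the construction for networks in which every file is requested.

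\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Reference & Range of $M$ & $R^*(M)$\\ \hline
Chen et al.\ \cite{chen} & $[0,\frac1K]$ & $K-KM$\\ \hline
G\'omez-Vilardeb\'o \cite{gomez} & $[\frac1K,\frac1{K-1}]$ & $K-\frac1K-(K-1)M$\\ \hline
Kumar et al.\ \cite{krj} & $[K-1-\frac1K,K-1]$ & $\frac{K+1}K-\frac M{K-1}$\\ \hline
Maddah-Ali, Niesen \cite{mn} & $[K-1,K]$ & $1-\frac MK$\\ \hline
\end{tabular}
\caption{Exact results for the $(K,K)$ network with distinct demands.}
\label{tab:known}
\end{table}

The proofs in \cite{krj,krjlarge} work with $K(K-1)$ subfiles per file, a two-stage placement, $K$ broadcast packets and a two-stage decoder. Their lower bounds iterate a submodularity lemma along a chain of joint entropies. The proof below is simpler on both sides.
\begin{itemize}
\item We first allow unequal caches. It is then enough to analyse one packet and $K-1$ subfiles per file, and only one user stores coded data.
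\item We measure what each broadcast adds to the earlier ones when all files but one are known. One inequality, summed over the users, then replaces the lemma and its iteration.
\end{itemize}

The contribution is the proof, and its ingredients have precedents. After averaging, our code is that of \cite{krj} up to relabelling; we show that it decomposes into $K$ copies of a much smaller code. The cyclic demands and the special role of one file in the lower bound also come from \cite{krj}. Letting a user with a larger cache unlock coded content with packets meant for others is an idea of Cao et al.\ \cite{cao} and Ibrahim, Zewail and Yener \cite{izy}, and for $K=2$ our small code appears in \cite{cao}. The proof relies on none of these papers. It uses only basic properties of entropy.

Section~II illustrates both arguments for three users. Section~III treats achievability, Section~IV proves the lower bound and the main theorem, and Section~V concludes.

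\section{The $(3,3)$ Cache Network}
This example is not needed for the general proof. Call the files $A,B,C$, cut each into two halves, and fill the caches as in Table~\ref{tab:three}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|}
\hline
User & Cache contents & Size\\ \hline
1 & $A_2,\ B_2,\ C_2$ & $3/2$\\ \hline
2 & $A_1,\ B_1,\ C_1$ & $3/2$\\ \hline
3 & $A_1\oplus A_2,\ B_1\oplus B_2,\ C_1\oplus C_2,\ A_1\oplus B_1\oplus C_1$ & $2$\\ \hline
\end{tabular}
\caption{Unequal caches for the $(3,3)$ network.}
\label{tab:three}
\end{table}

When the users ask for $(A,B,C)$, the server sends $X=A_1\oplus B_2$. This gives users 1 and 2 their missing halves. User 3 computes
\[
X\oplus(B_1\oplus B_2)\oplus(A_1\oplus B_1\oplus C_1)=C_1,
\]
and then $C_2$. The other distinct demands are handled in the same way. If each user plays the third role on a third of every file, all caches have size $(3/2+3/2+2)/3=5/3$ and the rate is $1/2$.

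For the lower bound, let $X^1,X^2,X^3$ be the broadcasts of any scheme for the demands $(C,A,B)$, $(B,C,A)$, $(A,B,C)$. Given $A$ and $B$, the three broadcasts together carry at most $F$ bits. So some $X^i$ adds at most $F/3$ bits to $A$, $B$ and the earlier broadcasts. User $i$ obtains $A$ and $B$ from its cache and the other two broadcasts. At a further cost of at most $F/3$ bits it obtains $X^i$, and hence $C$. Therefore $M+2R+1/3\ge3$. This is the bound $3M+6R\ge8$, which Tian \cite{tian} found by computer.

\section{A One-Packet Coding Scheme}
We start from a scheme of \cite{mn} that serves users $1,\dots,m$, where $m\le K$. Cut each file $W_n$ into $m$ equal subfiles $W_{n,1},\dots,W_{n,m}$. User $k\le m$ stores all $W_{n,j}$ with $j\ne k$, and the server sends
\begin{equation}\label{eq:packet}
X_{\mathbf d}=\bigoplus_{j=1}^{m}W_{d_j,j}.
\end{equation}
User $k$ knows every term except $W_{d_k,k}$, which is the one subfile of $W_{d_k}$ that it lacks, so it decodes. These users have cache size $K(m-1)/m$, and the rate is $1/m$. Taking $m=K$ achieves the pair $(K-1,1/K)$.

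Now take $m=K-1$. We serve user $K$ with the same packet. Put
\[
P=\bigoplus_{n=1}^{K}W_{n,1},\qquad D_{n,j}=W_{n,j}\oplus W_{n,1}.
\]
User $K$ stores $P$ and all $D_{n,j}$ with $j\ge2$; note that $D_{n,1}=0$. Its cache size is $(1+K(K-2))/(K-1)=K-1$. Since $\mathbf d$ is a permutation,
\begin{equation}\label{eq:decode}
P\oplus X_{\mathbf d}\oplus\bigoplus_{j=1}^{K-1}D_{d_j,j}
=P\oplus\bigoplus_{j=1}^{K-1}W_{d_j,1}=W_{d_K,1}.
\end{equation}
Adding $D_{d_K,j}$ to this gives each remaining subfile $W_{d_K,j}$.

Finally, cut every file into $K$ equal parts, and run this scheme on the $i$th parts with user $i$ in the role of user $K$. The rate is still $1/(K-1)$, and every cache has size
\[
\frac1K\Big((K-1)\cdot\frac{K(K-2)}{K-1}+(K-1)\Big)=K-1-\frac1K .
\]
We have proved the following.

\begin{theorem}\label{thm:ach}
In the $(K,K)$ cache network with $K\ge2$ and distinct demands, the pairs $\big(K-1-\frac1K,\frac1{K-1}\big)$ and $\big(K-1,\frac1K\big)$ are achievable.
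\end{theorem}

\section{A Chain Rule Lower Bound}
Fix any scheme. For $j\in[K]$, consider the demand in which user $k$ requests the file with index $k-j$ modulo $K$, taken in $[K]$. This demand is a permutation; call its broadcast $X^j$. For $i\in[K]$, put
\[
V=(W_1,\dots,W_{K-1}),\qquad Y_i=\big(Z_i,(X^j)_{j\ne i}\big).
\]
User $i$ requests $W_K$ when $j=i$, and it requests each of the other files as $j$ runs over the remaining values. Hence $Y_i$ determines $V$, and $(Y_i,X^i)$ determines all the files.

\begin{theorem}\label{thm:conv}
In the $(K,K)$ cache network with $K\ge2$ and distinct demands, every achievable pair satisfies
\begin{equation}\label{eq:bound}
KM+K(K-1)R\ge K^2-1 .
\end{equation}
\end{theorem}

\begin{proof}
For each $i\in[K]$,
\begin{align}
KF&\le H(Y_i,X^i)=H(Y_i)+H(X^i\mid Y_i)\notag\\
&\le MF+(K-1)RF\notag\\
&\qquad+H(X^i\mid V,X^1,\dots,X^{i-1}),\label{eq:key}
\end{align}
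where the last step holds because $Y_i$ consists of one cache and $K-1$ broadcasts, and determines $V,X^1,\dots,X^{i-1}$. Sum over $i$. By the chain rule, the final terms of \eqref{eq:key} add up to
\[
H(X^1,\dots,X^K\mid V)\le H(W_K)=F,
\]
since the broadcasts are functions of $(V,W_K)$. Thus $K^2\le KM+K(K-1)R+1$, an inequality that is preserved under limits.
\end{proof}

Both pairs in Theorem~\ref{thm:ach} satisfy \eqref{eq:bound} with equality. Running one scheme on a fraction of every file and the other scheme on the rest achieves the segment between them: rational fractions are attained directly, and the others as limits. Solving \eqref{eq:bound} for $R$ now gives the main theorem of \cite{krj}.

\begin{theorem}\label{thm:main}
In the $(K,K)$ cache network with $K\ge2$ and distinct demands,
\[
R^*(M)=\frac{K+1}{K}-\frac{M}{K-1}
\]
for all $M\in\big[K-1-\frac1K,\,K-1\big]$.
\end{theorem}

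The proof is complete. The following remarks concern its scope.

\begin{remark}[Vanishing error]
Suppose that each user may err with probability at most $\varepsilon$ on each demand. The chain rule gives
\begin{align*}
KF\le{}&H(Y_i)+H(V\mid Y_i)\\
&+H(X^i\mid Y_i,V)+H(W_K\mid Y_i,V,X^i).
\end{align*}
By Fano's inequality, applied to each of the $K$ files, the second and fourth terms total at most $K(1+\varepsilon F)$. So \eqref{eq:key} holds with this amount added on the right. Theorems~\ref{thm:conv} and~\ref{thm:main} therefore remain true if the error is only required to vanish as $F\to\infty$.
\end{remark}

\begin{remark}[Unequal caches]
If user $k$ has cache size $M_k$, the same proof gives $\sum_kM_k+K(K-1)R\ge K^2-1$. The one-packet scheme with $m=K-1$ has $\sum_kM_k=K^2-K-1$ and $R=1/(K-1)$, so it meets this bound before any averaging. The pair $\big(K-1-\frac1K,\frac1{K-1}\big)$ is thus the average of $K$ optimal points with unequal caches.
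\end{remark}

\begin{remark}[Repeated requests]
Distinct demands are a standing assumption in \cite{krj}, and for $K\ge3$ the assumption is necessary. If all $K^K$ demands must be served, Theorem~4 of \cite{factor2}, with $N=K\ge3$ and $n=K-1$, gives
\[
R\ge\frac{K+2}{K}-\frac{(K+1)M}{K(K-1)}.
\]
For $M<K-1$ this exceeds the expression in Theorem~\ref{thm:main}. For $K=3$ the gap is discussed in \cite{shao}.
\end{remark}

\section{Conclusions}
For the $(K,K)$ cache network with distinct demands, the exact tradeoff on $[K-1-1/K,K-1]$ rests on two short computations. Identity \eqref{eq:decode} lets one more user decode from a packet designed for $K-1$ users. Inequality \eqref{eq:key}, summed over the users, shows that the resulting scheme is optimal. It would be interesting to find an equally short argument for the lower bound of \cite{krjlarge} with fewer files than users, where the known proof also uses the symmetry of the network.

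\end{document}
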